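\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title{HOP: Belief-Space Planning with One Node per Safe Set and an Exact Characterization of Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chance constraints couple the mean and covariance of a linear Gaussian system, which makes it hard to say which queries a belief roadmap can answer. The completeness theorem for PRISM (Rose, Jewison and How, 2026) needs stationary start and goal means, isotropic covariance bounds, and a free space that stays connected after the obstacles are inflated. We remove these hypotheses for controllable systems with affine feedback and a given family of $L$ bounded safe polytopes. The main tool is a stopover theorem: a trajectory that keeps constraint slack $\eta$ in one polytope for $\tau(\eta)$ steps can be rerouted through one precomputed stationary belief and still reach its endpoint. Always $\tau(\eta)=O(1/\eta)$, and under a nondegeneracy condition $\tau(\eta)=O(\log(1/\eta))$, which is best possible. The resulting roadmap has at most $L$ nodes. With large enough horizons it answers exactly the queries that have a sound trajectory with fewer than $s$ consecutive short intermediate visits to the polytopes. If that trajectory has slack $\eta$, then $O((L\tau(\eta))^{s+1})$ semidefinite programs suffice. On PRISM's polytopes, $s=1$ already covers every query that PRISM solves. Among sparsely arranged rooms and doors, a fixed $s$ covers all trajectories of bounded speed and covariance that repeat no polytope, down to a slack exponentially small in the spacing. Under the Exponential Time Hypothesis, an exponent linear in $s$ is unavoidable.
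\end{abstract}

\section{Introduction}
A robot with noisy, bounded actuators has to plan its uncertainty together with its nominal motion. Feedback that reduces the covariance uses control authority that could have moved the mean, and the shape of the covariance decides which passages are safe. A multi-query planner would like to summarize these trade-offs in a small graph and to know which queries the graph misses.

Belief roadmaps began with stationary nodes in FIRM \cite{firm} and were extended to moving nodes in CS-BRM \cite{csbrm}. Maximum-coverage trees \cite{maxcovar,maxball} enlarge the set of beliefs served by each node. These methods sample their nodes, as do the recent Gaussian belief trees of \cite{mazouz}, which are probabilistically complete. Convex decompositions avoid sampling. They underlie graphs of convex sets \cite{gcs} for deterministic systems, and mixed-integer covariance steering \cite{okamoto} for one query over a fixed horizon.

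The closest work is PRISM \cite{prism}, which places one node in each convex set. It shrinks the covariance to a fixed multiple of the identity and then moves the mean among inflated obstacles. Its completeness theorem \cite[Thm.~VII.2]{prism} assumes that both means are stationary and clear of the inflated obstacles, that the initial covariance can be shrunk inside an obstacle-free ball, that the goal covariance dominates the shrunken one, and that the deflated free space is connected. None of these conditions is necessary for feasibility.

Covariance reachability without constraints is analyzed in \cite{liutsiotras,liuzhang}. With constraints, \cite[Sec.~IV]{prism} gives sufficient conditions and a steering time proportional to the reciprocal of a margin. For deterministic systems, and for systems with bounded disturbances, backward reachable sets are known to converge exponentially under an interior condition \cite{cwikel,liuozay}. We adapt the convex-combination idea behind that convergence to random trajectories. We also use it in the opposite direction, to leave a stationary belief and rejoin a prescribed trajectory exactly.

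This leads to HOP (HOver-based Planner). It keeps PRISM's layout of one node per convex set, but it neither fixes the covariance nor inflates the obstacles. For controllable systems and a given family of $L$ bounded safe polytopes, we prove the following.
\begin{enumerate}
\item A stopover theorem, and necessary and sufficient conditions for reaching and leaving a stationary belief with positive slack inside one polytope. In nondegenerate environments the steering time is logarithmic in the reciprocal of the slack, which is sharp (Theorem~\ref{thm:stop}, Corollary~\ref{cor:reach}, Section~\ref{sec:ex}).
\item An exact description of the queries that HOP answers, in terms of a parameter $s$ that limits consecutive short visits. The roadmap has at most $L$ nodes and $L^2$ edges however small the slack is (Theorem~\ref{thm:main}).
\item On PRISM's polytopes, $s=1$ covers every query that PRISM solves (Theorem~\ref{thm:prism}). With suitable polytopes it passes corridors that are narrower by an unbounded factor (Section~\ref{sec:ex}).
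\item In sparse environments, coverage down to exponentially small slack of all trajectories of bounded speed and covariance that repeat no polytope (Theorem~\ref{thm:sparse}).
\item Under the Exponential Time Hypothesis, the exponent in the running time must grow linearly with $s$ (Theorem~\ref{thm:hard}).
\end{enumerate}

\section{Problem Statement}
\subsection{Notation and Mathematical Preliminaries}
We write $|\cdot|$ for the Euclidean norm and its operator norm, and $\|z\|=(\E|z|^2)^{1/2}$ for a random vector $z$. A \emph{belief} is a Gaussian law $\mathcal N(\mu,\Sigma)$ with $\Sigma\succeq0$. Fix a risk level $\epsilon\in(0,1/2)$ and let $\kappa=\Phi^{-1}(1-\epsilon)>0$ be the standard normal quantile. For a polytope $\{x:a_l^Tx\le b_l\ \forall l\}$ with $|a_l|=1$, the \emph{slack} of $z$ is
\begin{equation}\label{eq:slack}
\min_l\Big(b_l-a_l^T\E z-\kappa\sqrt{a_l^T\Cov(z)a_l}\Big).
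\end{equation}
A Gaussian vector has nonnegative slack exactly when it violates each face with probability at most $\epsilon$.

Reducing the covariance does not reduce the slack. Since standard deviation is a seminorm, slack is a concave function of the random vector $z$. By the Cauchy--Schwarz inequality it is $\sqrt{1+\kappa^2}$-Lipschitz in $\|\cdot\|$.

\subsection{Problem}
The system is
\begin{equation}\label{eq:dyn}
x_{k+1}=Ax_k+Bu_k+Dw_k,
\end{equation}
with $x_k\in\mathbb R^n$ and independent standard Gaussian $w_k$. The position is $Px_k$. The control constraint is $\cU$, and the constraint on the non-position states is $\mathcal X_s$. We are given obstacle-free position polytopes $\cS_1,\dots,\cS_L$, which may overlap, and we call $\cC_i=\{x\in\mathcal X_s:Px\in\cS_i\}$ a \emph{cell}. The next assumption holds throughout.

\begin{assumption}\label{asm}
The pair $(A,B)$ is controllable, and $\cU,\cC_1,\dots,\cC_L$ are bounded polytopes with nonempty interior.
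\end{assumption}

\begin{problem}
Build a roadmap that, given a start belief $\cI$ and a goal belief $\cG$, steers $\cI$ to $\cG$ through the cells while respecting the chance constraints. Determine the set of queries it answers.
\end{problem}

Section~\ref{sec:pre} gives an exact convex form of the steering problem, and Section~\ref{sec:reach} studies reachability inside one cell. Section~\ref{sec:alg} describes the planner, Section~\ref{sec:res} states its guarantees, and Section~\ref{sec:ex} works out two examples. The proofs are collected in the Appendix.

\section{Covariance Steering Preliminaries}\label{sec:pre}
Under the feedback $u_k=v_k+K_k(x_k-\mu_k)$, the belief evolves by
\begin{align*}
\mu_{k+1}&=A\mu_k+Bv_k,\\
\Sigma_{k+1}&=(A+BK_k)\Sigma_k(A+BK_k)^T+DD^T .
\end{align*}
A \emph{trajectory} of $T$ steps consists of such beliefs for $0\le k\le T$, the feedback laws for $0\le k<T$, and a \emph{schedule} $(i_0,\dots,i_T)$ of cells. A \emph{visit} is a maximal interval on which the schedule is constant.

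\begin{definition}[Soundness]
The slack of a trajectory is the least slack of any $x_k$ in $\cC_{i_k}$ or any $u_k$ in $\cU$. The trajectory is \emph{sound} if its slack is nonnegative. It \emph{steers $\cI$ to $\cG$} if it starts at $\cI$ and satisfies $\mu_T=\mu_\cG$ and $\Sigma_T\preceq\Sigma_\cG$.
\end{definition}

This is the notion of \cite[Def.~III.1]{prism}, with the safe polytopes drawn from the given family. In particular, constraints are imposed face by face at the sampling times.

Slack is not concave in $(\mu,\Sigma)$, so we combine random vectors instead of moments. Let $w_k$ be defined for all $k\in\mathbb Z$, and let $\xi$ be an independent standard Gaussian vector. A \emph{run} is a square-integrable solution $(x,u)$ of \eqref{eq:dyn} in which $(x_k,u_k)$ is a function of $\xi$ and $(w_j)_{j<k}$. We often name a run by its state, and we define its slack as for a trajectory. Convex combinations of runs are runs. Every trajectory is realized by a run with $x_0=\mu_0+\Sigma_0^{1/2}\xi$. The converse uses a known regression argument, see \cite{kumagai}.

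\begin{lemma}\label{lem:markov}
Let $(x,u)$ be a run on $[0,T]$ and let $0\preceq\Sigma_0\preceq\Cov(x_0)$. Some trajectory from $\mathcal N(\E x_0,\Sigma_0)$ has the same state and control means as the run, and no larger state and control covariances.
\end{lemma}

Hence a trajectory that steers $\cI$ to $\cH$ can be followed by one that steers $\cH$ to $\cG$, with no loss of slack in either part. The lemma also shows that the disturbance-feedback formulation \cite{balci} is exact.

\begin{problem}[Steer Along a Schedule]\label{prob:steer}
Let $\zeta=(\xi,w_0,\dots,w_{T-1})$. Find a run $x_k=\mu_k+X_k\zeta$, $u_k=v_k+U_k\zeta$ with nonnegative slack along the schedule, such that $x_0=\mu_\cI+\Sigma_\cI^{1/2}\xi$, $\mu_T=\mu_\cG$ and $X_TX_T^T\preceq\Sigma_\cG$.
\end{problem}

Dynamics and causality are linear in the unknowns. The slack conditions are second-order cone constraints such as $a^T\mu_k+\kappa|X_k^Ta|\le b$, and the last condition is a linear matrix inequality by the Schur complement. So Problem~\ref{prob:steer} is a semidefinite program (SDP). It is feasible if and only if a sound trajectory with that schedule steers $\cI$ to $\cG$. As in \cite{prism}, we assume that each SDP is solved exactly.

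\section{Reachability of the State Mean and Covariance}\label{sec:reach}
\subsection{Stationary Runs}
A \emph{hover of memory $N$} is a run on $\mathbb Z$ of the form
\[
h_k=\mu+\sum_{j=1}^NX_jw_{k-j},\qquad u_k=v+\sum_{j=1}^NU_jw_{k-j}.
\]
Its belief does not depend on $k$. We call it \emph{positive} in a cell if its slack there, including the control slack, is positive. Stationary chance-constrained design is studied in \cite{schildbach}, and finite impulse responses are a standard device in system level synthesis \cite{sls}.

\begin{problem}[Best Hover in a Cell]\label{prob:hover}
Maximize the slack in $\cC_i$ of a hover of memory $N$, subject to $\mu=A\mu+Bv$, $X_1=D$, and $X_{j+1}=AX_j+BU_j$ for $1\le j\le N$, where $X_{N+1}=0$.
\end{problem}

This is a second-order cone program. Its superlevel sets are compact, so the maximum is attained when it is feasible. Let $\gamma_i$, which may be negative, be the supremum of its value over $N$. Put $\gamma_*=\min_i|\gamma_i|$.

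By controllability there are $F$ and $1\le\nu\le n$ with $(A+BF)^\nu=0$. Let $\Delta$ be the largest diameter of a cell, and set
\begin{align*}
\beta&=\sqrt{1+\kappa^2}\max_{0\le j<\nu}\max\{|(A+BF)^j|,|F(A+BF)^j|\},\\
R&=\Delta(1+\sqrt n/\kappa).
\end{align*}
If $z$ has nonnegative slack in a cell, the cell contains the ellipsoid $\{\E z+\kappa\Cov(z)^{1/2}e:|e|\le1\}$, so $\|z-\E z\|\le\sqrt n\Delta/(2\kappa)$. Any two such vectors in the same cell therefore satisfy
\begin{equation}\label{eq:R}
\|z-z'\|\le R.
\end{equation}
For $\eta>0$ define
\begin{equation}\label{eq:tau}
\tau(\eta)=2\nu\Big\lceil\frac{8\beta R}{\lambda}\log_2\Big(1+\frac\lambda\eta\Big)\Big\rceil,\quad\lambda=\max\{\eta,\gamma_*\}.
\end{equation}
We always have $\tau(\eta)\le2\nu\lceil8\beta R/\eta\rceil$. If the environment is \emph{nondegenerate}, meaning $\gamma_*>0$, then $\tau(\eta)=O(\log(1/\eta))$ as $\eta\to0$.

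\subsection{Reachability Inside a Cell}
Every sufficiently long trajectory in a cell can be made to pass through the same belief.

\begin{theorem}[Stopover]\label{thm:stop}
Suppose a trajectory of at least $\tau(\eta)$ steps steers $\cI$ to $\cG$ inside $\cC_i$ with slack at least $\eta>0$. Let $h$ be a best hover in $\cC_i$ of any given memory $H\ge\tau(\eta)$, and let $\cH$ be its belief. Then $h$ is positive. Moreover, $\cI$ can be steered to $\cH$, and $\cH$ to $\cG$, in $\tau(\eta)/2$ steps each, inside $\cC_i$ and with slack at least $\eta/4$.
\end{theorem}

The theorem rests on two lemmas. The first is a finite-time version of the classical averaging of time shifts.

\begin{lemma}[Averaging]\label{lem:avg}
If a trajectory of $T\ge1$ steps stays in a cell with slack at least $\eta\ge0$, then the cell has a hover of memory $T+\nu$ with slack at least $\eta-\nu\beta R/T$.
\end{lemma}

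The second transfers weight from a run to hovers. Each transfer creates slack, which pays for a larger transfer, so the weight grows geometrically.

\begin{lemma}[Blending]\label{lem:blend}
Let $0<\eta\le\gamma$ and $r>0$, and let the integer $J$ satisfy
\begin{equation}\label{eq:J}
\big(1+\gamma/(4\beta r)\big)^J\ge1+\gamma/\eta.
\end{equation}
Let $y$ be a run on $[0,\nu J]$ with slack at least $\eta$ in a cell. For $0\le j<J$, let $h^j$ be a hover with slack at least $\gamma$ in that cell and with $\|y_{j\nu}-h^j_{j\nu}\|\le r$. Then there are convex combinations $h^-,h^+$ of the $h^j$, and two runs on $[0,\nu J]$ with slack at least $\eta/2$ in the cell, one from $y_0$ to $h^-_{\nu J}$ and one from $h^+_0$ to $y_{\nu J}$.

In particular, if two hovers have slack at least $c>0$ in a cell, the belief of either can be steered to that of the other inside the cell. The slack is at least $c/2$, and the number of steps depends only on $c,\nu,\beta,R$.
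\end{lemma}

Call a belief \emph{holdable} in a cell if, for some $\eta>0$, arbitrarily long trajectories in the cell with slack at least $\eta$ start from it. Call it \emph{attainable} if, for some $\eta>0$, arbitrarily long such trajectories steer some belief to it.

\begin{corollary}\label{cor:reach}
If $\gamma_i\le0$, no belief is holdable or attainable in $\cC_i$. If $\gamma_i>0$, let $\cH$ be the belief of any positive hover. Then, inside $\cC_i$:
\begin{itemize}
\item $\cI$ can be steered to $\cH$ with positive slack if and only if $\cI$ is holdable.
\item $\cH$ can be steered to $\cG$ with positive slack if and only if $\cG$ is attainable.
\item If $\cI$ is holdable and $\cG$ is attainable, both with slack $\eta$, then a sound trajectory of $\tau(\eta)$ steps steers $\cI$ to $\cG$.
\end{itemize}
\end{corollary}

The $\delta$-strictly shrinkable beliefs of \cite{prism}, with $\delta>0$ and strict position constraints, are both holdable and attainable, because their gains can be repeated. Corollary~\ref{cor:reach} also covers moving means and covariances of any shape. Finally, nondegeneracy is typical.

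\begin{lemma}\label{lem:generic}
Suppose the interior of each cell contains a state $\mu^\circ$ with $\mu^\circ=A\mu^\circ+Bv^\circ$ for some $v^\circ\in\operatorname{Int}\cU$. Then $\gamma_*>0$ for all but at most $L$ risk levels $\epsilon$.
\end{lemma}

\section{HOP Global Planner}\label{sec:alg}
HOP has an integer parameter $s\ge1$, an offline horizon $H$ and an online horizon $H'$. An \emph{$(s,H)$-schedule} has at most $s+1$ visits, each with at most $H$ time indices. There are at most $\sum_{r=1}^{s+1}(LH)^r$ of them, which is at most $2(LH)^{s+1}$ when $LH\ge2$.

\subsection{Offline Graph Construction}
\begin{enumerate}
\item Solve Problem~\ref{prob:hover} with memory $H$ in each cell. If the optimum is positive, add the belief $\cH_i$ of an optimal hover as a node.
\item For each $(s,H)$-schedule whose first cell $i$ and last cell $j$ have nodes, solve Problem~\ref{prob:steer} from $\cH_i$ to $\cH_j$.
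\item For each pair $(i,j)$, keep a solution with the fewest steps, if there is one, as an edge.
\end{enumerate}
The graph has at most $L$ nodes and $L^2$ edges. An edge may cross cells that have no node.

\subsection{Online Planning through the Graph}
\begin{enumerate}
\item For each $(s,H')$-schedule, with first cell $i$ and last cell $j$, solve Problem~\ref{prob:steer} from $\cI$ to $\cG$. Where the nodes exist, solve it also from $\cI$ to $\cH_j$ and from $\cH_i$ to $\cG$. Add the solutions as temporary edges.
\item Find a path from $\cI$ to $\cG$ with the fewest steps, and concatenate its edges by Lemma~\ref{lem:markov}. If there is no path, the phase may be repeated with $H'$ doubled.
\end{enumerate}
Every output is sound by Lemma~\ref{lem:markov}. The planner does not need to know $\beta$, $R$ or the $\gamma_i$.

\section{Theoretical Results}\label{sec:res}
\begin{definition}[Order]
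A visit is \emph{long} if, for some $\eta>0$, it contains $\tau(\eta)$ consecutive steps with slack at least $\eta$. Otherwise it is \emph{short}. A sound trajectory has \emph{order at most $s$} if, apart from its first and last visits, it has no $s$ consecutive short visits.
\end{definition}

The robot need not stop or reduce its covariance during a long visit. The order does not limit the total number of visits or the length of the trajectory.

\begin{theorem}[Completeness of HOP]\label{thm:main}
Under Assumption~\ref{asm}, fix $s\ge1$.
\begin{enumerate}
\item[(a)] There is a finite $H_0$ such that the graph built with any $H\ge H_0$ has the following property for all beliefs $\cI,\cG$. The online phase succeeds for some $H'$ if and only if a sound trajectory of order at most $s$ steers $\cI$ to $\cG$.
\item[(b)] If such a trajectory has slack at least $\eta>0$, then HOP succeeds whenever $H,H'\ge\tau(\eta)$, and its output has no more steps than that trajectory. With $H=H'=\tau(\eta)$ it solves $O((L\tau(\eta))^{s+1})$ SDPs, each with horizon at most $(s+1)\tau(\eta)$.
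\end{enumerate}
\end{theorem}

In (a) one graph serves all queries, with no lower bound on their slack. Every sound trajectory has finite order, so raising $s$ eventually reaches every query that is feasible through the given cells. The case $s=1$ yields an explicit replacement for the hypotheses of \cite[Thm.~VII.2]{prism}.

\begin{corollary}\label{cor:chain}
Suppose $\cI$ is holdable in $\cC_{i_1}$, $\cG$ is attainable in $\cC_{i_r}$, and for each $j<r$ some hover is positive in both $\cC_{i_j}$ and $\cC_{i_{j+1}}$. Then HOP with $s=1$ and large enough horizons steers $\cI$ to $\cG$.
\end{corollary}

The next theorem applies to every query that PRISM solves, including those outside its own completeness theorem.

\begin{theorem}[Comparison with PRISM]\label{thm:prism}
Run PRISM with margin $\delta>0$ and bounded constraint sets. Take as cells its inflated safe polytopes, together with the polytope that it builds around the start, which is needed only online. Whenever PRISM returns a path, so does HOP with $s=1$ and large enough horizons.
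\end{theorem}

A bound on the order can also come from the geometry, with no hypothesis on the duration of visits.

\begin{assumption}[Sparse Environment]\label{asm:sparse}
There are $d,V,\gamma,r_0>0$ and an integer $s\ge1$ such that:
\begin{enumerate}
\item[(i)] Every cell is a \emph{door} or a \emph{room}. For a door, $\cS_i$ has diameter at most $d$. For a room, each $x\in\cC_i$ satisfies $\|x-h_0\|\le r_0$ for some hover $h$ with slack at least $\gamma$ in $\cC_i$.
\item[(ii)] Every closed ball of radius $sd+(s+1)V$ meets $\cS_i$ for at most $s+1$ indices $i$.
\end{enumerate}
\end{assumption}

A door need not admit a positive hover. For translation-invariant robots, $r_0$ need not grow with the room. Indeed, suppose a fixed axis-aligned box carries a hover of slack $\gamma$. Any axis-aligned box with sides at least as long is a union of translates of it, and each translate carries a translated hover.

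\begin{theorem}[Completeness in Sparse Environments]\label{thm:sparse}
Under Assumptions~\ref{asm} and~\ref{asm:sparse}, let $\sigma\ge0$ and $\eta\in(0,\gamma]$ satisfy
\begin{equation}\label{eq:sparse}
\Big(1+\frac{\gamma}{4\beta(r_0+\sigma)}\Big)^{\lfloor d/(\nu V)\rfloor}\ge1+\frac\gamma\eta .
\end{equation}
Suppose $\cI$ is steered to $\cG$ by a trajectory with slack at least $\eta$ that visits no cell twice and satisfies $|P(\mu_{k+1}-\mu_k)|\le V$ and $\operatorname{tr}\Sigma_k\le\sigma^2$ throughout. Then HOP succeeds with parameter $s$ and $H=H'=\tau(\eta/2)$.
\end{theorem}

With the other parameters fixed, \eqref{eq:sparse} allows $\eta=e^{-\Omega(d)}$. Our last result concerns the exponent in Theorem~\ref{thm:main}(b).

\begin{theorem}[Dependence on the Order]\label{thm:hard}
Assume the Exponential Time Hypothesis. There is $c>0$ such that, for all large $s$, no algorithm with running time $O(\ell^{cs})$ distinguishes queries that have a trajectory of order at most $s$ and slack at least $\eta$ from queries that have no sound trajectory. Here $\ell$ is the bit length of the input, including $\eta$. This holds for one controllable system with $n=3$ and $D=0$, with $\Delta=O(1)$ and $\gamma_*\ge3$.
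\end{theorem}

On these instances $\tau(\eta)=O(\log(1/\eta))$ uniformly, so HOP solves $\ell^{O(s)}$ programs.

\section{Examples}\label{sec:ex}
\subsection{Steering Time}
Take $x_{k+1}=2x_k+u_k+3w_k$, $\kappa=1$ and $\cC_1=\cU=[-6,6]$. Let $\cI=\mathcal N(0,(5-t)^2)$ with $0<t<1/2$, let $\cG=\mathcal N(0,16)$, and write $\sigma_k=\Sigma_k^{1/2}$. The gain $-1.4$ preserves $\sigma_k\le4$ with slack at least $0.4$, so $\gamma_*>0$ by Lemma~\ref{lem:avg}.

Soundness forces $|K_k|\sigma_k\le6$, and hence
\[
\sigma_{k+1}\ge f(\sigma_k),\qquad f(\sigma)=\sqrt{\max\{2\sigma-6,0\}^2+9}.
\]
The function $f$ is convex, nondecreasing and $2$-Lipschitz, with $f(5)=5$. By induction $\sigma_k\ge5-2^kt$, so every solution has at least $\log_2(1/t)$ steps.

There is a solution with slack $\eta=t/3$. Use $v_k=0$ and $K_k=-(6-\eta)/\sigma_k$ while $\sigma_k>4$. For $\sigma_k\in[4,5-t]$, convexity gives
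\[
\sigma_{k+1}\le f(\sigma_k)+\eta\le\sigma_k-(4-\sqrt{13})t+t/3<\sigma_k-0.06t.
\]
So the logarithm in Theorem~\ref{thm:stop} cannot be improved.

In comparison, \cite{prism} tightens the control bound to $6-\delta$. If $\delta\ge2t$, then $\sigma_k\ge5-t$ implies $\sigma_{k+1}\ge5$, and shrinking is impossible. Thus $\delta<2t$, and the time bound of \cite[Lemma~IV.1]{prism} is $\Omega(1/t)$. Ours is $O(\log(1/t))$.

\subsection{A Narrow Corridor}
Take $A=B=P=I_2$, $D=\operatorname{diag}(1,\alpha)$ with $0<\alpha<1$, and $\cU=[-2\kappa,2\kappa]^2$. Join two large rooms by a long horizontal corridor of half-width $\omega$. The cells are the two rooms and the corridor, prolonged well into both.

Since $\Sigma_k\succeq DD^T$ for $k\ge1$, PRISM inflates each wall by at least $\kappa$. This closes the corridor when $\omega\le\kappa$. The hover $h_k=\mu+Dw_{k-1}$, $u_k=-Dw_{k-1}$, centered on the corridor's axis, is positive in both overlaps for suitable $\mu$ whenever $\omega>\kappa\alpha$. Corollary~\ref{cor:chain} then connects the rooms. This improves the width threshold by a factor of at least $1/\alpha$. It is sharp, because for $\omega<\kappa\alpha$ no belief after the first step fits in the corridor.

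\section{Conclusion}
One stationary belief per convex set represents every long visit to that set. This gives a roadmap with at most $L$ nodes whose coverage is known exactly and includes that of PRISM. The guarantees are relative to the given cells and to affine feedback. The constants in \eqref{eq:tau} are worst-case, we have no explicit bound on $H_0$ in Theorem~\ref{thm:main}(a), and we have not tested HOP numerically.

\appendix
\noindent\textbf{Proof of Lemma~\ref{lem:markov}}
\begin{proof}
Put $v_k=\E u_k$ and $K_k=\Cov(u_k,x_k)\Cov(x_k)^\dagger$. Then $u_k=v_k+K_k(x_k-\E x_k)+r_k$, where $r_k$ is uncorrelated with $x_k$ and both are independent of $w_k$. Therefore $\Cov(u_k)\succeq K_k\Cov(x_k)K_k^T$ and
\[
\Cov(x_{k+1})\succeq(A+BK_k)\Cov(x_k)(A+BK_k)^T+DD^T.
\]
The trajectory with feedback $(v_k,K_k)$ has the same means as the run. Induction gives $\Sigma_k\preceq\Cov(x_k)$, and hence $K_k\Sigma_kK_k^T\preceq\Cov(u_k)$.
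\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:stop}}
\begin{proof}
We use Lemmas~\ref{lem:avg} and~\ref{lem:blend}, which are proved next. Take $\lambda$ from \eqref{eq:tau} and write $\tau(\eta)=2\nu J$. Since $\lambda\ge\eta$, we have $J\ge8\beta R/\lambda$. Averaging over $\nu J$ steps therefore loses at most $\lambda/8$ of slack, so $\gamma_i\ge\eta-\lambda/8$.

If $\lambda=\eta$, this gives $\gamma_i\ge7\lambda/8$. Otherwise $|\gamma_i|\ge\gamma_*=\lambda$ and $\gamma_i>-\lambda/8$, so $\gamma_i\ge\lambda$. In both cases some hover has slack at least $3\lambda/4$. Convert $\nu J$ steps of it to a trajectory by Lemma~\ref{lem:markov}, and average again. The result is a hover of memory $\nu J+\nu\le H$ and slack at least $5\lambda/8$. Thus $h$ has slack at least $\lambda/2$.

The cell then contains a ball of radius $\lambda/2$, so $\lambda\le R$. As $\beta\ge1$, the number $p=\lambda/(8\beta R)$ lies in $(0,1]$. Hence
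\[
(1+p)^J\ge2^{pJ}\ge1+\lambda/\eta .
\]
This is \eqref{eq:J} for the parameters $(\eta/2,\lambda/2,R)$ in place of $(\eta,\gamma,r)$. By \eqref{eq:R}, Lemma~\ref{lem:blend} applies with every $h^j=h$. Apply its first conclusion to the first $\nu J$ steps of the trajectory, and its second conclusion to the last $\nu J$ steps. Lemma~\ref{lem:markov} turns the two runs into the required trajectories.
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:avg}}
\begin{proof}
Keep the feedback laws and replace $\Sigma_0$ by $0$, which does not reduce the slack. For $t\in\mathbb Z$, start a copy of this trajectory at time $t$ from $\mu_0$, driven by $w_t,w_{t+1},\dots$. Let $y^t_j$ and $u^t_j$ be its state and control after $j$ steps. Define
\begin{gather*}
z_k=\frac1T\sum_{j=0}^{T-1}y_j^{k-j},\qquad\bar u_k=\frac1T\sum_{j=0}^{T-1}u_j^{k-j},\\
q_k=\frac1T\big(y_T^{k-T}-\mu_0\big).
\end{gather*}
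By concavity, $z_k$ and $\bar u_k$ have slack at least $\eta$. By \eqref{eq:R}, $\|q_k\|\le R/T$. Every copy active at time $k$ is driven by the same $w_k$, so
\[
Az_k+B\bar u_k+Dw_k=\frac1T\sum_{j=1}^Ty_j^{k+1-j}=z_{k+1}+q_{k+1}.
\]
Let $e_k=\sum_{j=0}^{\nu-1}(A+BF)^jq_{k-j}$. Nilpotency gives $e_{k+1}=(A+BF)e_k+q_{k+1}$. Hence $(z_k+e_k,\bar u_k+Fe_k)$ solves \eqref{eq:dyn}. It is a time-invariant affine function of $w_{k-1},\dots,w_{k-T-\nu}$, so it is a hover of memory $T+\nu$. By the Lipschitz property, adding $e_k$ and $Fe_k$ reduces the slack by at most $\nu\beta R/T$.
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:blend}}
\begin{proof}
Put $\rho=\gamma/(4\beta r)$ and
\begin{gather*}
\theta_j=\min\Big\{1,\frac\eta\gamma\big((1+\rho)^j-1\big)\Big\},\\
\delta_j=\theta_{j+1}-\theta_j,\qquad m_j=(1-\theta_j)\eta+\theta_j\gamma .
\end{gather*}
Then $\theta_0=0$, $\theta_J=1$ and $0\le\delta_j\le\rho(\theta_j+\eta/\gamma)$. The $m_j$ are nondecreasing, and $m_j\ge\max\{\eta,\gamma\theta_j\}$. Consequently
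\begin{equation}\label{eq:budget}
\beta r\delta_j\le(\gamma\theta_j+\eta)/4\le m_j/2 .
\end{equation}

Given runs $z^0,\dots,z^J$, we splice them as follows. On the block $j\nu\le k\le(j+1)\nu$ set
\[
x_k=z_k^{j+1}+e_k,\quad e_k=(A+BF)^{k-j\nu}\big(z^j_{j\nu}-z^{j+1}_{j\nu}\big).
\]
For $k<(j+1)\nu$, add $Fe_k$ to the control of $z^{j+1}$. The block starts at $z^j_{j\nu}$ and ends at $z^{j+1}_{(j+1)\nu}$, and the correction uses only information available at time $j\nu$. The blocks thus form a run from $z^0_0$ to $z^J_{\nu J}$. On block $j$, its slack is at least that of $z^{j+1}$ minus $\beta\|z^j_{j\nu}-z^{j+1}_{j\nu}\|$.

For the first run, splice
\[
z^j=(1-\theta_j)y+\sum_{l<j}\delta_lh^l .
\]
Here $z^0=y$, and $h^-=z^J$ is a convex combination of the hovers. By concavity $z^{j+1}$ has slack at least $m_{j+1}\ge m_j$. Also $z^j-z^{j+1}=\delta_j(y-h^j)$. By \eqref{eq:budget}, the slack on block $j$ is at least $m_j/2\ge\eta/2$.

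For the second run, splice
\[
z^j=(1-\theta_{J-j})y+\sum_{l=j}^{J-1}\delta_{J-1-l}h^l .
\]
Now $h^+=z^0$ is a convex combination of the hovers, and $z^J=y$. With $i=J-1-j$, the run $z^{j+1}$ has slack at least $m_i$, and $z^j-z^{j+1}=\delta_i(h^j-y)$. By \eqref{eq:budget}, the slack on block $j$ is at least $m_i/2\ge\eta/2$.

For the last claim, let $y$ be one hover and every $h^j$ the other. Take $\eta=\gamma=c$ and $r=R$, and apply Lemma~\ref{lem:markov} to the first run.
\end{proof}

\noindent\textbf{Proof of Corollary~\ref{cor:reach}}
\begin{proof}
If some belief is holdable or attainable, Theorem~\ref{thm:stop} gives a positive hover, so $\gamma_i>0$. The theorem also steers a holdable belief to a positive hover, and a positive hover to an attainable belief. Lemma~\ref{lem:blend} connects that hover with $\cH$ in either direction.

Conversely, a trajectory with positive slack that ends or starts at $\cH$ can be extended by any number of steps of the hover. The slack of these extensions is bounded away from zero. The last item follows from two applications of Theorem~\ref{thm:stop} with the same best hover of memory $\tau(\eta)$.
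\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:generic}}
\begin{proof}
Let $c>0$ be the slack of the deterministic pair $(\mu^\circ,v^\circ)$ in cell $i$. Suppose $\gamma_i\ge0$ at the quantile $\kappa$, and let $0<t<1$. Choose a hover with slack greater than $-(1-t)c/t$. Keep its noise response and replace its mean $(\mu,v)$ by $t(\mu,v)+(1-t)(\mu^\circ,v^\circ)$. By \eqref{eq:slack}, the new hover is positive at the quantile $t\kappa$. So $\gamma_i>0$ at every smaller quantile, and $\gamma_i$ vanishes for at most one $\kappa$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Cutting a trajectory of order at most $s$ once in each long visit leaves pieces with at most $s+1$ visits. Indeed, the inner visits of a piece are consecutive and short, and none is the first or last visit of the trajectory.

\emph{Part (b).} Choose a window in each long visit. If the visit has at least $\tau(\eta)$ steps, take the whole visit. Otherwise take $\tau(\eta')$ steps with slack at least $\eta'$, as in the definition, and note that $\tau(\eta')<\tau(\eta)\le H$. In either case Theorem~\ref{thm:stop} shows that the cell has a node. It also replaces the window by a trajectory to that node followed by a trajectory from it, without adding steps.

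Cut at these nodes. By Lemma~\ref{lem:markov}, the pieces are sound trajectories that lead from $\cI$ through a sequence of nodes to $\cG$. Each piece has at most $s+1$ visits. Each of these has fewer than $\tau(\eta)$ steps, since it either has $\tau(\eta)/2$ steps or comes from an original visit with fewer than $\tau(\eta)$ steps. So each piece follows an $(s,\tau(\eta))$-schedule, on which Problem~\ref{prob:steer} is feasible. HOP therefore has an edge with the same endpoints and no more steps. The number of SDPs follows from the count of schedules.

\emph{Part (a).} Choose $H_1$ so that, for $H\ge H_1$, each cell with $\gamma_i>0$ has a node whose hover has slack at least $\gamma_i/2$. Call $(i,j)$ \emph{linked} if some sound trajectory with at most $s+1$ visits, the first to $\cC_i$ and the last to $\cC_j$, steers the belief of a positive hover of $\cC_i$ to that of a positive hover of $\cC_j$.

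Fix one such trajectory for each linked pair. By Lemma~\ref{lem:blend}, its first and last visits can be extended so that it steers $\cH_i$ to $\cH_j$. The extended length is bounded independently of $H\ge H_1$. There are finitely many pairs, so some $H_0\ge H_1$ exceeds all these bounds. For $H\ge H_0$, every linked pair is an edge.

Now take a trajectory of order at most $s$ for the query. If it has no long visit, it has at most $s+1$ visits and yields a direct edge for large $H'$. Otherwise, use Theorem~\ref{thm:stop} to reroute each long visit through a positive hover, and cut there. The inner pieces show that the cells of consecutive long visits are linked. By Lemma~\ref{lem:blend}, the first piece extends to the node of its last cell, and the last piece extends back to the node of its first cell. Neither extension adds a visit, so both edges are found for large $H'$.

Conversely, suppose HOP succeeds. At each node of its path, insert $\tau(c)$ steps of the node's hover, where $c>0$ is the slack of that hover. Every visit containing a node becomes long. Each edge has at most $s-1$ inner visits, so the resulting sound trajectory has order at most $s$.
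\end{proof}

\noindent\textbf{Proof of Corollary~\ref{cor:chain}}
\begin{proof}
For $r=1$, Corollary~\ref{cor:reach} gives a trajectory with one visit. For $r>1$, use that corollary to steer $\cI$ to the first common hover and the last common hover to $\cG$. Join consecutive common hovers inside their shared cell by Lemma~\ref{lem:blend}. Follow each common hover until the current visit is long, and then for one more step while the schedule changes cell. The result has order at most $1$, and Theorem~\ref{thm:main}(a) applies.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:prism}}
\begin{proof}
We recall the output of PRISM's global planner \cite[Sec.~V]{prism}. It first stays in the start polytope until the mean is stationary and $\Sigma\preceq c_1I$. From then on it repeats a fixed block of gains, which preserves $\Sigma\preceq c_1I$ at the ends of blocks. At a stationary mean with zero feedforward, this block satisfies the control and non-position constraints with margin $\delta$.

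The mean passes through a sequence of deflated polytopes $\cS_i^-$. In each of them it is stationary at the centroid at the end of some block. Under these gains, the position chance constraints of the inflated polytope $\cS_i^+$ hold whenever the mean position is in $\cS_i^-$ \cite[proof of Lemma~VII.2]{prism}. We may therefore assign each stretch to the corresponding $\cS_i^+$, giving a time in an overlap either label.

At each centroid, insert extra blocks with zero feedforward. The mean does not move and the bound $\Sigma\preceq c_1I$ is restored, so the rest of the trajectory stays sound. The centroid is interior to $\cS_i^-$ and $\delta>0$, so the inserted steps have a positive slack that does not depend on their number. With enough blocks, every visit after the first is long. The trajectory then has order at most $1$, and Theorem~\ref{thm:main}(a) applies. In the proof of that theorem we need not cut the first visit, so the start polytope occurs only in the first online edge.
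\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:sparse}}
\begin{proof}
Let $J=\lfloor d/(\nu V)\rfloor$. Call a visit \emph{wide} if its first and last mean positions are more than $d$ apart. The mean of a sound trajectory lies in its cell, so a wide visit takes place in a room. It has more than $d/V\ge\nu J$ steps.

Realize any $\nu J$ consecutive steps of a wide visit as a run $y$. For each $k$, Assumption~\ref{asm:sparse}(i) and stationarity give a hover $h$ of slack at least $\gamma$ with
\[
\|y_k-h_k\|\le\|y_k-\E y_k\|+\|\E y_k-h_k\|\le\sigma+r_0 .
\]
By \eqref{eq:sparse}, Lemma~\ref{lem:blend} applies with $r=r_0+\sigma$. Applied to the first $\nu J$ steps, it steers the first belief of the visit to a hover $h^-$. Applied to the last $\nu J$ steps, it steers a hover $h^+$ to the last belief. The two windows may overlap, since the runs are built separately and joined by Lemma~\ref{lem:markov}.

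Both hovers have slack at least $\gamma$ by concavity. Follow $h^-$ for $\tau(\gamma)$ steps and then steer to $h^+$ by Lemma~\ref{lem:blend}. This replaces each wide visit by a long visit to the same cell, with slack at least $\eta/2$.

Suppose the original trajectory had $s$ consecutive visits, none first or last and none wide. Center a ball of radius $sd+(s+1)V$ at the last mean position of the preceding visit. It meets the polytopes of that visit, of the $s$ visits, and of the following visit. These are $s+2$ different cells, contrary to Assumption~\ref{asm:sparse}(ii). So the new trajectory has order at most $s$, and Theorem~\ref{thm:main}(b) applies with slack $\eta/2$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:hard}}
\begin{proof}
By the sparsification lemma \cite{ipz}, the hypothesis implies that 3-SAT requires time exponential in the number of variables plus clauses. The standard reduction to Subset Sum \cite{clrs} uses two integers per variable and per clause. So for some $c_0>0$, Subset Sum with $N$ positive integers cannot be solved in time $2^{c_0N}$ times a polynomial in the input length. We use the usual split-and-list construction, as in the lower bound for $k$-SUM of \cite{pw}.

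Scale the numbers and the target $Z$ by $2^{-b}$, with $b$ polynomial in the input length, so that their total and $Z$ are at most $1$. Split the numbers into $s-1$ groups of size at most $\lceil N/(s-1)\rceil$. Let $W_k$ be the set of subset sums of group $k$, and put $W_0=W_s=\{0\}$ and $\eta=2^{-b}/s$. Take $P=I$, $\cU=[-1,1]\times[-2,2]$ and the controllable system
\[
t_{k+1}=2t_k+u^1_k,\quad a_{k+1}=a_k+u^2_k,\quad z_{k+1}=z_k+a_k .
\]
For $0\le k\le s$ and $q\in W_k$, layer $k$ contains the cell
\[
\{|t-2^{k+3}|\le1,\ |a-q|\le\eta,\ |z|\le2\}.
\]
The query goes from $(8,0,0)$ to $(2^{s+3},0,Z)$, with zero covariances.

From layer $k$, the next value of $t$ is within $3$ of $2^{k+4}$, so it can belong only to layer $k+1$. A sound solution therefore has exactly $s$ steps, and $Z=a_1+\dots+a_{s-1}$. Thus $Z$ is within $(s-1)\eta<2^{-b}$ of a subset sum. Both are multiples of $2^{-b}$, so they are equal.

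Conversely, a subset with sum $Z$ determines values $a_k\in W_k$. With $u^1=0$ they give a trajectory of slack $\eta$. It has $s+1$ visits, so its order is at most $s$.

The cells have bounded diameter. A hover with first mean coordinate $t$ has mean control $u^1=-t$, so its slack in any cell is at most $\min\{t-7,1-t\}\le-3$. Hence $\gamma_*\ge3$.

For fixed $s\ge2$, the instance is built in time $2^{N/(s-1)}$ times a polynomial. An $O(\ell^{cs})$ algorithm would then decide it in time $2^{2cN}$ times a polynomial. With $c=c_0/2$ and $s\ge1+1/c_0$, this contradicts the choice of $c_0$.
\end{proof}

\end{document}
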